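# The exact range of regularisation exponents for local convergence of the Levenberg–Marquardt method on real analytic equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the full-step Levenberg–Marquardt method with the adaptive parameter $\mu_k=\xi_k\|h(x_k)\|^\eta+\omega_k\|\nabla h(x_k)h(x_k)\|^\eta$ of Ahookhosh, Aragón Artacho, Fleming and Vuong. The coefficients are nonnegative and bounded, and $\xi_k$ is bounded away from zero. We prove that the method is locally convergent for every real analytic system $h(x)=0$ if and only if $\eta\le1$. For each $\eta>1$, we construct three polynomial equations in four unknowns whose only solution repels an open set of arbitrarily close starting points. For $\eta\le1$, convergence holds whatever the Łojasiewicz exponents are, and the solutions need not be isolated. At $\eta=1$, the residual may increase infinitely often and the iterates may travel an infinite distance. The convergence proof rests on a logarithmic version of Euler's identity, which we establish for all real analytic mappings.

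## 1 Introduction

Given a real analytic mapping $h:\mathbb R^m\to\mathbb R^n$, we consider the system

$$h(x)=0,\qquad x\in\mathbb R^m.$$

We write $\Omega$ for its solution set, $\psi:=\frac12\|h\|^2$ for the merit function and $J:=\nabla h^T$ for the Jacobian matrix. As long as $x_k\notin\Omega$, the Levenberg–Marquardt method picks $\mu_k>0$ and sets

$$x_{k+1}=x_k+d_k,\qquad \left(\nabla h(x_k)\nabla h(x_k)^T+\mu_kI\right)d_k=-\nabla h(x_k)h(x_k).\tag{1}$$

We call the method *locally convergent* at $x^*\in\Omega$ if every sequence started sufficiently close to $x^*$ converges to a point of $\Omega$.

Under a Lipschitzian error bound, local quadratic convergence is known for the parameters $\|h(x_k)\|^2$ of Yamashita and Fukushima [20], $\|\nabla h(x_k)h(x_k)\|$ of Fischer [6] and $\|h(x_k)\|$ of Fan and Yuan [4]. The extensions to Hölder metric subregularity in [9, 1, 19] require an order larger than $1/2$, which already excludes $h(x)=x^2$. At 2-regular singular solutions, Izmailov, Kurennoy and Solodov [10] obtain convergence from starlike domains. At irregular singularities, Griewank and Osborne [8] showed that Newton's method can behave erratically. The globalised methods of [2] enforce progress by a line search or a trust region, and so generate different sequences.

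Motivated by biochemical reaction networks, Ahookhosh, Aragón Artacho, Fleming and Vuong [1] proposed the parameter

$$\mu_k:=\xi_k\|h(x_k)\|^\eta+\omega_k\|\nabla h(x_k)h(x_k)\|^\eta,\tag{2}$$

where $\eta>0$, $\xi_k\in[\xi_{\min},\xi_{\max}]$ and $\omega_k\in[0,\omega_{\max}]$. For analytic $h$ and $\xi_{\min}>0$, their Theorem 2 gives local convergence when

$$\eta<\min\{1,\,2-2\theta\},\tag{3}$$

where $\theta$ is the exponent in the Łojasiewicz gradient inequality for $\psi$. For $h(x)=x^q$, this reads $\eta<1/q$. Thus no fixed $\eta$ is covered for all polynomial systems. The authors also point out that $\eta=1$ is not covered.

In this paper we determine how far (3) can be relaxed. Theorem 2 proves local convergence for every analytic system whenever $\mu_k$ is bounded and $\mu_k\ge\xi\|h(x_k)\|$, with $\xi>0$ arbitrarily small. Theorem 3 gives a polynomial counterexample for every $\eta>1$. Hence the exact range is $]0,1]$. Among the three classical parameters above, that of Fan and Yuan is the only one that is locally convergent for all analytic systems.

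The main difficulty is the endpoint $\eta=1$. The proof in [1] uses descent of $\psi$, which holds when $\mu_k$ is a sufficiently *large* multiple of $\|h(x_k)\|$, cf. [11]. For small multiples, both descent and finite length can fail (Example 2), and the Łojasiewicz inequalities do not imply convergence (Example 1). We use instead an analogue of Euler's identity $J(x)x=q\,h(x)$ for homogeneous mappings. Theorem 1 provides, for any analytic $h$, a function $\Phi$ with

$$J(x)\nabla\Phi(x)=h(x)\log\frac1{\|h(x)\|}+O(\|h(x)\|).$$

Adding a multiple of $\|h\|$ to $\Phi$ gives a Lyapunov function for (1).

The construction uses a version of the Lipschitz stratifications of Mostowski [17] and Parusiński [18]. We derive it by differentiating a definable choice, an idea used by Loi [15] for Verdier stratifications. Lai and Song [13] applied Lipschitz stratifications to subgradient sequences with vanishing step sizes. Asymptotic Euler relations for a single analytic function appear in [12].

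Section 2 collects the tools. Section 3 proves convergence, and Section 4 contains the polynomial examples. Section 5 returns to biochemical networks, and Section 6 lists some open questions.

## 2 Subanalytic sets and Lipschitz selections

We denote closed balls by $\mathbb B(x,r)$. For a vector $z$ of any dimension, put

$$\Lambda(z):=z\log\frac1{\|z\|},\qquad\Lambda(0):=0.$$

*Definable* means globally subanalytic. We use without comment cell decomposition, definable choice and the uniform bound on the cardinality of finite fibres. The letter $C$ denotes positive constants that may change from line to line but do not depend on the points under consideration.

**Fact 1** (uniformisation, [3, Theorem 0.1 and Corollary 4.9]). *Every compact subanalytic set $A\subset\mathbb R^p$ is the image of a compact analytic manifold under an analytic mapping $\varphi$ with the following property. In suitable local coordinates around each point, every component of $\varphi$ is either identically zero or a monomial times a nonvanishing analytic function.*

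**Fact 2** (from the preparation theorem [14, 18]). *Let $f:\mathbb R^p\times\mathbb R\to\mathbb R$ be definable. There is a definable set $Z$ with finite nonempty fibres $Z_w\subset\mathbb R$ such that $f(w,\cdot)$ is $C^1$ outside $Z_w$, where*

$$|\partial_tf(w,t)|\le\frac{C\,|f(w,t)|}{\operatorname{dist}(t,Z_w)}.$$

Indeed, the preparation theorem writes $f$, on each of finitely many cells, as $a(w)|t-\vartheta(w)|^q$ times an analytic unit in bounded terms of the form $b(w)|t-\vartheta(w)|^{q'}$. One takes for $Z_w$ the endpoints of the cells, the centres $\vartheta(w)$ and $0$.

**Fact 3** (Fefferman–Shvartsman [5, Theorem 1.1]). *Let $\mathcal F$ assign a nonempty compact convex subset of $\mathbb R^m$ to each point of a metric space. If $\mathcal F$ has a $K$-Lipschitz selection on every set of at most $2^m$ points, then it has a global $\gamma K$-Lipschitz selection, where $\gamma$ depends only on $m$.*

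**Fact 4** (Whitney–Glaeser [7]). *Let $Z\subset\mathbb R^m$ be compact and let $\nu:Z\to\mathbb R^m$ be Lipschitz, with $|\nu(x)^T(y-x)|\le C\|y-x\|^2$ on $Z\times Z$. Then some $f:\mathbb R^m\to\mathbb R$ with Lipschitz gradient satisfies $f=0$ and $\nabla f=\nu$ on $Z$.*

The logarithm enters through the next lemma.

**Lemma 1.** *Let $A\subset\mathbb R^p$ be compact and subanalytic. Through every $a\in A$ passes an analytic arc in $A$ whose velocity $\dot a$ at $a$ satisfies $\|\dot a_I-\Lambda(a_I)\|\le C\|a_I\|$ for every block $I$ of coordinates.*

*Proof.* Cover the manifold in Fact 1 by finitely many relatively compact charts of the stated kind. Write $a=\varphi(u)$ and take the arc $s\mapsto\varphi(u+s\dot u)$, where $\dot u_i:=\Lambda(u_i)$. If $a_j=0$, the $j$-th component vanishes along the whole arc. Otherwise, $\varphi_j$ is a monomial $u^\alpha$ times a unit, and

$$\frac{\dot a_j}{a_j}=\sum_{i:\,\alpha_i>0}\alpha_i\log\frac1{|u_i|}+O(1)=\log\frac1{|a_j|}+O(1).$$

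The claim follows because $|a_j|\log(\|a_I\|/|a_j|)\le\|a_I\|$ for $j\in I$. ∎

## 3 Local convergence of the Levenberg–Marquardt method

Throughout this section, $h$ is analytic around a solution $x^*$, which we take to be the origin. Fix $r\le1/2$ such that $h$ is analytic on a neighbourhood of $B:=\mathbb B(0,r)$.

### 3.1 A logarithmic Euler identity

We first stratify $B$ and construct a possibly discontinuous vector field satisfying the identity. We then replace this field by a gradient.

**Definition 1.** Suppose that a subspace $T_y\subset\mathbb R^m$ is given for each $y\in B$, and let $\sigma\in\{0,1\}$. A field $V:Y\to\mathbb R^m$ on $Y\subset B$ is *$(\sigma,K)$-admissible* if, for all $y,z\in Y$, one has $V(y)\in T_y$ and

$$\|J(y)V(y)-\sigma\Lambda(h(y))\|\le K\|h(y)\|,\qquad\|V(y)-V(z)-\sigma\Lambda(y-z)\|\le K\|y-z\|.$$

A vector $v$ is *$K$-extendable* at $x$ if, for every $Y\subset B$ with at most $2^m$ points, some $(0,K)$-admissible field on $Y\cup\{x\}$ takes the value $v$ at $x$.

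**Proposition 1.** *There is a partition of $B$ into definable $C^2$ submanifolds $S_1=\{0\},S_2,\dots,S_N$ such that each $Z_i:=S_1\cup\dots\cup S_i$ is closed and the following holds. Let $T_y$ be the tangent space to the stratum through $y$, and set $\rho_1:=1$ and $\rho_{i+1}:=\min\{1,\operatorname{dist}(\cdot,Z_i)\}$.*

*(i) After a permutation of coordinates, $S_i$ is the graph of a mapping $g$ on an open set $U$. For every $x=(u,g(u))\in S_i$, the set $U$ contains $\mathbb B(u,\rho_i(x)/C)$, and on this ball $\|Dg\|\le C$ and $\|D^2g\|\le C/\rho_i(x)$.*

*(ii) If $x\in S_i$, $v\in T_x$ and $\|v\|\le\rho_i(x)$, then $v$ is $C$-extendable at $x$.*

*Proof.* We construct compact definable sets $B=X_m\supset\dots\supset X_0\ni0$ with $\dim X_j\le j$. Suppose that $X_j$ is given, $j\ge1$, and that $B\setminus X_j$ has been partitioned into strata.

Outside a set of dimension less than $j$ containing $0$, the set $X_j$ is a finite disjoint union of relatively open $j$-dimensional definable $C^2$ graphs with bounded derivative. To see this, split its regular part according to the largest Plücker coordinate of the tangent space, and apply cell decomposition. Provisionally, let $T_y$ be the tangent space if $y$ lies in one of these graphs or in an earlier stratum, and let $T_y:=\mathbb R^m$ otherwise.

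Fix one graph $x(u)=(u,g(u))$, $u\in U\subset\mathbb R^j$, and an index $l\le j$. Let $K(u)\in[0,\infty]$ be the infimum of those $K$ for which $\partial_lx(u)$ is $K$-extendable at $x(u)$. This function is definable. For $0<s<K(u)$, choose definably points $y_1(u,s),\dots,y_{2^m}(u,s)$ witnessing that $\partial_lx(u)$ is not $s$-extendable. Put $y_0:=x(u)$.

Apply Fact 2, in the variable $u_l$, to the components of all $y_a$, $y_a-y_b$ and $h(y_a)$. Apply it also to positive integer labels recording which graph or stratum, if any, contains $y_a$. All these functions are extended by zero outside their domain. Let $Z$ be the union of the exceptional sets, and let $w$ collect the variables other than $u_l$.

Outside $Z$, the labels are locally constant in $u_l$, so $\partial_ly_a\in T_{y_a}$. Therefore $y_a\mapsto\partial_ly_a$ is a well-defined $(0,C/\operatorname{dist}(u_l,Z_w))$-admissible field with value $\partial_lx(u)$ at $x(u)$. By the choice of the witnesses,

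$$s\operatorname{dist}(u_l,Z_w)\le C\qquad\text{whenever }0<s<K(u).$$

The fibres $Z_w$ have bounded cardinality. Letting $s\to\infty$, we see that $\{K=\infty\}$ contains no segment parallel to the $l$-th axis, so it has dimension less than $j$.

Now repeat the argument on $\{0<K<\infty\}$ with the points $y_a(u,K(u)/2)$, which depend on $u$ alone. Do this for every $l$, and also apply Fact 2 to the bounded entries of $Dg$. We obtain a closed definable set $E\supset\partial U$ of dimension less than $j$ such that, for every $l$,

$$K(u)+\|D^2g(u)\|\le\frac C{\operatorname{dist}(u,E)},\qquad\forall u\in U\setminus E.\tag{4}$$

The sets $x(U\setminus E)$ are the strata of dimension $j$, and $X_{j-1}$ is the rest of $X_j$.

Let $x=x(u)$ lie in a new stratum, and put $\varrho:=\operatorname{dist}(x,X_{j-1})$. The segment from $u$ to a nearest point of $E$ lifts to a curve in the stratum that ends in $X_{j-1}$. Hence $\varrho\le C\operatorname{dist}(u,E)$, and (4) gives (i) with $\varrho$ in place of $\rho_i(x)$.

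By (4) and linearity, each $v\in T_x$ with $\|v\|\le\varrho$ is $C$-extendable for the provisional spaces. The extending fields are $O(\varrho)$ on $\mathbb B(x,\varrho)$. They therefore remain $(0,C)$-admissible after multiplication by $\max\{0,1-\|y-x\|/\varrho\}$. They then vanish on $X_{j-1}$, so they are admissible however this set is stratified later.

Finally, take the points of $X_0$ as strata and order all strata by dimension, starting with $\{0\}$. Then each $Z_i$ is closed and $\rho_i(x)\le\varrho$. ∎

Let $P_x$ be the orthogonal projector onto $T_x$, and let $P_x^\perp:=I-P_x$. For all $x,y\in S_i$,

$$\|P_x-P_y\|\le C\frac{\|x-y\|}{\rho_i(x)},\qquad\|P_x^\perp(y-x)\|\le C\frac{\|x-y\|^2}{\rho_i(x)}.\tag{5}$$

This follows from (i) when $\|x-y\|\le\rho_i(x)/C$, and is trivial otherwise.

Denote by $\Sigma(x)$ the set of values at $x$ of the $(0,1)$-admissible fields on $B$. It is a symmetric convex subset of $T_x$. All these fields vanish at the origin, so

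$$\Sigma(y)\subset\Sigma(x)+\mathbb B(0,\|x-y\|),\tag{6}$$

$$\|J(x)v\|\le\|h(x)\|\quad\text{and}\quad\|v\|\le\|x\|,\qquad\forall v\in\Sigma(x).\tag{7}$$

If $v$ is $K$-extendable at $x$, then $v\in CK\Sigma(x)$. This is Fact 3 applied to

$$\mathcal F(y):=\{v'\in T_y:\ \|J(y)v'\|\le K\|h(y)\|,\ \|v'-v\|\le K\|y-x\|\}.$$

In particular,

$$T_x\cap\mathbb B(0,\rho_i(x))\subset C\Sigma(x),\qquad\forall x\in S_i.\tag{8}$$

For vectors $a,b$ depending on $x,y\in B$, we write $a\equiv b$ if $a-b\in C\Sigma(x)+\mathbb B(0,C\|x-y\|)$ for all $x,y$. By (6), one may equally use $\Sigma(y)$ here.

**Proposition 2.** *There is a field $w:B\to\mathbb R^m$ such that $w(x)-w(y)\equiv\Lambda(x-y)$ and*

$$\|J(x)w(x)-\Lambda(h(x))\|\le C\|h(x)\|,\qquad\|w(x)-\Lambda(x)\|\le C\|x\|.$$

*Proof.* Let $k:=3+(2m+1)2^m$. For each choice of strata $S_{i_1},\dots,S_{i_k}$, apply Lemma 1 to the set of tuples

$$\big((y_a)_a,\ (y_a-y_b)_{a,b},\ (h(y_a))_a\big),\qquad y_a\in\overline{S_{i_a}}.$$

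Each stratum is open in its closure, so the velocity of a point $y_a\in S_{i_a}$ lies in $T_{y_a}$. Hence there is a constant $K$ such that every set of at most $k$ points of $B$ carries a $(1,K)$-admissible field.

Fix $x,y\in B$. For $Y\subset B$ with at most $2^m$ points, consider the set of pairs $(V(x),V(y))$, where $V$ is $(1,K)$-admissible on $Y\cup\{0,x,y\}$. This subset of $\mathbb R^{2m}$ is convex, and it is compact because $V(0)=0$. Any $2m+1$ of these sets intersect, by the choice of $k$. By Helly's theorem, all of them contain a common pair $(v_{xy},v'_{xy})$.

Put $w(x):=v_{x0}$. The two inequalities hold by admissibility. The difference of two $(1,K)$-admissible fields is $(0,2K)$-admissible. Thus $w(x)-v_{xy}$ is $2K$-extendable at $x$, and $w(y)-v'_{xy}$ is $2K$-extendable at $y$. It follows that $w(x)-w(y)\equiv v_{xy}-v'_{xy}\equiv\Lambda(x-y)$. ∎

Next we build a gradient with the same increments.

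**Proposition 3.** *There is a $C^1$ function $\Phi_0$ such that $\nabla\Phi_0(x)-\nabla\Phi_0(y)\equiv\Lambda(x-y)$ and, for distinct $x,y\in B$,*

$$(\nabla\Phi_0(x)-\nabla\Phi_0(y))^T(x-y)\le\|x-y\|^2\Big(\log\frac1{\|x-y\|}+C\Big).\tag{9}$$

*Proof.* Fix $i$ and write $\rho:=\rho_i$, $\delta:=\operatorname{dist}(\cdot,S_i)$ and $q:=\frac12\delta^2$. By Proposition 1(i) and the tubular neighbourhood theorem, applied at scale $\rho$, there is $K\ge10$ with the following property. On $\{\delta<3\rho/K\}$, the nearest point $\pi(z)\in S_i$ exists and is unique, $q$ is $C^2$, and

$$\nabla^2q(z)=P^\perp_{\pi(z)}+O\big(\delta(z)/\rho(z)\big).\tag{10}$$

For a stratum of dimension $m$, this set is $S_i$ itself and $q$ vanishes on it.

For each *scale* $s\in\{1,e^{-1},e^{-2},\dots\}$, let $A_s:=\{\delta\le s,\ \rho\ge Ks\}$. Choose a smooth cut-off $\chi_s$ equal to $1$ near $A_s$ and supported within distance $s$ of $A_s$, with $\|D^l\chi_s\|\le Cs^{-l}$ for $l\le2$. On its support, $\delta\le2s$ and $\rho\ge(K-1)s$. Hence $\chi_sq$ is $C^2$, with value $O(s^2)$, gradient $O(s)$ and Hessian $O(1)$. In particular, $\phi_i:=\sum_s\chi_sq$ is $C^1$.

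Let $x,y\in B$ and $\tau:=\|x-y\|>0$. Denote by $k_i$ the number of scales with

$$\delta(x)+\tau\le s\le\frac{\rho(x)}{K+1}.$$

Since $\rho_{i+1}=\min\{\rho,\delta\}$, we have

$$k_i=\log\frac{\rho_i(x)+\tau}{\rho_{i+1}(x)+\tau}+O(1),\qquad k_i\,(\delta(x)+\tau)\le\rho(x).\tag{11}$$

Three groups of scales contribute to $\nabla\phi_i(x)-\nabla\phi_i(y)$.

- For each of the $k_i$ scales above, the segment $[x,y]$ lies in $A_s$, and the contribution is $\nabla q(x)-\nabla q(y)$.
- The scales $s<\tau$ contribute $O(\tau)$ in total, by the gradient bound.
- Any other contributing scale lies between $(\delta(x)+\tau)/4$ and $\rho(x)/(K-2)$. There are only $O(1)$ of them, and each contributes $O(\tau)$, by the Hessian bound.

If $k_i\ge1$, then (5) and (10) give $\nabla^2q=P^\perp_{\pi(x)}+O((\delta(x)+\tau)/\rho(x))$ on $[x,y]$. Put $v_i:=k_iP_{\pi(x)}(x-y)$ in this case, and $v_i:=0$ otherwise. By (11),

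$$\nabla\phi_i(x)-\nabla\phi_i(y)=k_i(x-y)-v_i+O(\tau).$$

Now set $\Phi_0:=\sum_i\phi_i$. The logarithms in (11) telescope, with $\rho_1=1$ and $\rho_{N+1}(x)=0$. Therefore

$$\nabla\Phi_0(x)-\nabla\Phi_0(y)=\Lambda(x-y)-\sum_iv_i+O(\tau).$$

This proves (9), because $v_i^T(x-y)\ge0$.

It remains to show that $v_i\equiv0$. Suppose that $k_i\ge1$ and let $\kappa:=k_i\tau/\rho(x)$. By (11), $\kappa\le1$ and $\kappa\delta(x)\le\tau$. Since $\rho(\pi(x))\ge\rho(x)/2$, inclusions (8) and (6) yield

$$v_i\in C\kappa\Sigma(\pi(x))\subset C\Sigma(x)+\mathbb B(0,C\tau).\qquad∎$$

**Proposition 4.** *If $u:B\to\mathbb R^m$ satisfies $u(x)\equiv u(y)$, then there is a function $f$ with Lipschitz gradient such that $u(x)-\nabla f(x)\in C\Sigma(x)$ for all $x\in B$.*

*Proof.* The hypothesis is preserved when a Lipschitz gradient is subtracted from $u$. We obtain the conclusion on $Z_1,Z_2,\dots,Z_N$ in turn. For $Z_1$, subtract the constant $u(0)$.

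Suppose that $u(z)\in C\Sigma(z)$ on $Z_{i-1}$. Define $\nu(x):=P_x^\perp u(x)$ on $S_i$ and $\nu:=0$ on $Z_{i-1}$. Let $x\in S_i$. Comparing $x$ with a nearest point of $Z_{i-1}$, we can write

$$u(x)=v+b,\qquad v\in C\Sigma(x),\qquad\|b\|\le C\rho_i(x).$$

Thus $\nu(x)=P_x^\perp b$, and $u(x)-\nu(x)=v+P_xb\in C\Sigma(x)$ by (8).

If $y\in S_i$, then $u(y)-b\in C\Sigma(y)+\mathbb B(0,C\|x-y\|)$, so $\nu(y)=P_y^\perp b+O(\|x-y\|)$. By (5),

$$\|\nu(x)-\nu(y)\|\le C\|x-y\|,\qquad|\nu(x)^T(y-x)|\le\|b\|\,\|P_x^\perp(y-x)\|\le C\|x-y\|^2.$$

If $y\in Z_{i-1}$, the same bounds follow from $\|b\|\le C\rho_i(x)\le C\|x-y\|$. By Fact 4, $\nu$ is the restriction to $Z_i$ of a Lipschitz gradient. Subtracting this gradient completes the induction step. ∎

We can now prove the identity announced in the introduction.

**Theorem 1.** *There are a $C^1$ function $\Phi$ with $\Phi(0)=0$ and a constant $C_0$ such that, whenever $x,x+d\in B$,*

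*(i) $\|J(x)\nabla\Phi(x)-\Lambda(h(x))\|\le C_0\|h(x)\|$;*

*(ii) $\|\nabla\Phi(x)-\Lambda(x)\|\le C_0\|x\|$;*

*(iii) $\Phi(x+d)\le\Phi(x)+\nabla\Phi(x)^Td+\frac12d^T\Lambda(d)+C_0\|d\|^2$.*

*Proof.* By Propositions 2 and 3, Proposition 4 applies to $u:=w-\nabla\Phi_0$. Let $\Phi$ be $\Phi_0+f$, normalised to vanish at the origin. Then $\nabla\Phi(x)-w(x)\in C\Sigma(x)$, so (i) and (ii) follow from (7) and Proposition 2. Since $\nabla f$ is Lipschitz, $\Phi$ also satisfies (9). Thus, for $t\in{]0,1]}$ and $d\ne0$,

$$(\nabla\Phi(x+td)-\nabla\Phi(x))^Td\le t\|d\|^2\Big(\log\frac1{t\|d\|}+C\Big).$$

Integrating over $t$ gives (iii). ∎

### 3.2 Convergence analysis

**Theorem 2.** *Let $h$ be real analytic around $x^*\in\Omega$, and let $\xi,\overline\mu>0$. For every sufficiently small $\overline s>0$, there is $s>0$ with the following property. Suppose that $\{x_k\}$ is generated by (1) from $x_0\in\mathbb B(x^*,s)$, and that*

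$$\xi\|h(x_k)\|\le\mu_k\le\overline\mu\qquad\text{whenever }x_k\in\mathbb B(x^*,\overline s).$$

*Then $\{x_k\}$ stays in $\mathbb B(x^*,\overline s)$ and converges to a point of $\Omega$. Moreover, $\sum_k\|h(x_k)\|^2/\mu_k<\infty$.*

*Proof.* Take $x^*=0$. Constants may now depend on $\xi$ and $\overline\mu$. Consider one step from $x\in\mathbb B(0,\overline s)\setminus\Omega$, and abbreviate $h=h(x)$ and $J=J(x)$. With $\lambda:=(JJ^T+\mu I)^{-1}h$, we have

$$d=-J^T\lambda,\qquad h+Jd=\mu\lambda,\qquad\|\lambda\|\le\frac{\|h\|}\mu\le\frac1\xi.$$

Define

$$E:=\lambda^Th=\|d\|^2+\mu\|\lambda\|^2,\qquad R:=\|h\|-\mu\|\lambda\|\ge0,\qquad\ell:=\log\frac1{\|h\|}.$$

Then $\|h\|^2/C\le E\le\|h\|/\xi$. In particular, $d$ and $E$ tend to zero uniformly with $\overline s$, so we may assume that $x+d\in B$ and $E\le1/e$.

By Theorem 1(i),

$$\nabla\Phi(x)^Td=-\lambda^TJ\nabla\Phi(x)\le-\ell E+C_0\|\lambda\|\|h\|\le-\ell E+C_0E+\frac{C_0}\xi R.$$

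Since $t\log(1/t)$ increases on $]0,1/e]$ and $\|d\|^2\le E$,

$$\frac12d^T\Lambda(d)\le\frac E4\log\frac1E\le\frac\ell2E+CE.$$

Finally, Taylor's formula gives

$$\|h(x+d)\|\le\|h+Jd\|+C\|d\|^2\le\|h\|-R+CE.$$

Set $\Psi:=\Phi+(1+C_0/\xi)\|h(\cdot)\|$. Combining the last three estimates with Theorem 1(iii), we obtain

$$\Psi(x+d)\le\Psi(x)-R-\Big(\frac\ell2-C\Big)E\le\Psi(x)-R-E,\tag{12}$$

provided that $\overline s$ is small enough.

Integrating Theorem 1(ii) along rays shows that $\Psi(y)\ge\|y\|^2$ on a neighbourhood of the origin. For small $\overline s$, this neighbourhood contains both $x$ and $x+d$. Choose $s\le\overline s$ such that $\Psi\le\overline s^{\,2}$ on $\mathbb B(0,s)$. By (12) and induction, $\|x_k\|^2\le\Psi(x_k)\le\overline s^{\,2}$ for all $k$, and $\sum_k(E_k+R_k)<\infty$. Moreover,

$$\frac{\|h\|^2}\mu=\frac{(\mu\|\lambda\|+R)^2}\mu\le2E+\frac2\xi R.$$

This proves the summability claim, and hence $h(x_k)\to0$.

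Let $\overline x$ be a cluster point of $\{x_k\}$. Then $\overline x\in\Omega$, and what we have proved so far applies at $\overline x$ as well. Given any small ball around $\overline x$, a tail of the sequence that starts sufficiently close to $\overline x$ stays in that ball. Therefore $x_k\to\overline x$. ∎

The next example shows that analyticity cannot be replaced by the assumptions of [1, Theorem 2].

**Example 1.** Let $h(x):=16x|x|\exp\left(-\frac74\sin\log|x|\right)$ and $h(0):=0$. Then $h'$ is Lipschitz continuous, $|h(x)|$ is comparable to $x^2$, and $h'(x)$ is comparable to $|x|$. So $h$ is Hölder metrically subregular of order $1/2$, and $\psi$ satisfies the Łojasiewicz gradient inequality with $\theta=3/4$. If $|x|=e^{-2\pi j}$ with $j\in\mathbb N$, then $h(x)=16x|x|$ and $h'(x)=4|x|$. The parameter $\mu=|h(x)|$ gives $d=-2x$. Thus the method has 2-cycles arbitrarily close to the solution. ◊

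## 4 Polynomial systems that repel the iterates

We start from a quadratic system without real solutions for which Newton's method has an attracting cycle. We then shrink this cycle to a point along an additional variable $t$. A weight on one equation, depending on $t$, will make each turn around the cycle increase $t$ when $t$ is small.

For $z=(a,b,c)\in\mathbb R^3$, let

$$F(z):=\begin{pmatrix}(1-b)(1-a-b)-bc+2c^2\\ a(a+b)+(1+b)c\\ b(1-a)+(1-b)c\end{pmatrix}.$$

Denote its Jacobian by $F'$, the Newton step by $\Delta(z):=-F'(z)^{-1}F(z)$ and the Newton map by $\mathcal N(z):=z+\Delta(z)$. Let $H(\epsilon,y):=\epsilon^2F(y/\epsilon)$, a homogeneous quadratic mapping on $\mathbb R^4$.

**Lemma 2.** *The sum of the components of $H$ is a positive definite quadratic form. The points $p_0=(0,0,0)$, $p_1=(1,0,0)$ and $p_2=(0,1,0)$ form a cycle of $\mathcal N$, and the derivative of $\mathcal N^3$ vanishes at $p_0$.*

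*Proof.* The first claim follows by homogenising the identity

$$F_1+F_2+F_3=\tfrac12\left(1-a+\tfrac c2\right)^2+\tfrac12\left(1-b+\tfrac{3c}2\right)^2+\tfrac12\left(a+b+\tfrac c2\right)^2+\tfrac58c^2.$$

The vectors $F(p_0),F(p_1),F(p_2)$ are the standard basis of $\mathbb R^3$. The Jacobians at these points are the invertible matrices

$$\begin{pmatrix}-1&-2&0\\0&0&1\\0&1&1\end{pmatrix},\qquad\begin{pmatrix}-1&-1&0\\2&1&1\\0&0&1\end{pmatrix},\qquad\begin{pmatrix}0&0&-1\\1&0&2\\-1&1&0\end{pmatrix}.$$

Hence $\Delta(p_j)=p_{j+1}-p_j$, with indices modulo 3. Since $F$ is quadratic, $\mathcal N'(p_j)=I-F'(p_j)^{-1}F'(p_{j+1})$. For $j=0,1,2$, this gives

$$\begin{pmatrix}-4&-3&0\\2&2&0\\-2&-1&0\end{pmatrix},\qquad\begin{pmatrix}-1&1&-1\\2&0&0\\1&-1&1\end{pmatrix},\qquad\begin{pmatrix}3&4&-1\\2&4&-2\\-1&-2&1\end{pmatrix}.$$

The product $\mathcal N'(p_1)\mathcal N'(p_0)$ equals $(1,-1,-1)^T(8,6,0)$, and $\mathcal N'(p_2)$ annihilates $(1,-1,-1)^T$. ∎

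Given an integer $\alpha\ge1$ and a number $\kappa>0$, define $h:\mathbb R\times\mathbb R^3\to\mathbb R^3$ by

$$h(t,y):=W(t)H(\epsilon(t),y),\qquad\epsilon(t):=\kappa(t+t^3)^\alpha,\qquad W(t):=\begin{pmatrix}1&1&1\\1&0&0\\(3\alpha+1)t&t&0\end{pmatrix}.\tag{13}$$

This is a polynomial mapping of degree $6\alpha+1$. By Lemma 2, its first component vanishes only at the origin, so $\Omega=\{0\}$.

**Theorem 3.** *Let $\eta>1$ and $M>0$, and let $\alpha\ge1/(\eta-1)$ be an integer. For all sufficiently small $\kappa$, there is an open set $\mathcal U\subset\mathbb R^4$, containing $(t,0,0,0)$ for every $t\in{]0,1[}$, with the following property. If $\{x_k\}$ is generated by (1) for the mapping (13), with $x_0\in\mathcal U$ and*

$$0<\mu_k\le M\left(\|h(x_k)\|^\eta+\|\nabla h(x_k)h(x_k)\|^\eta+\|\nabla h(x_k)h(x_k)\|^{2\eta/3}\right),$$

*then $\|x_k\|\ge1/2$ for all large $k$, and $\liminf_k\|h(x_k)\|>0$.*

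*Proof.* We first compute one step, then add up the steps around the cycle, and finally iterate.

Write $y=\epsilon(t)z$. Let $t\in{]0,2]}$, and let $z$ lie in a fixed compact neighbourhood of the cycle on which $F'$ is invertible. Below, $o(1)$ denotes quantities that tend to zero with $\kappa$, uniformly in $t$, $z$ and the allowed values of $\mu$.

We have $W^{-1}W'=\Pi/t$, where $\Pi:=(0,1,-1)^T(3\alpha+1,1,0)$. Put $G:=W(t)F'(z)$. Differentiating (13) gives $h=-\epsilon^2G\Delta$ and $J=\epsilon G\,[\,\beta\ \ I\,]$, where

$$\beta:=\frac\epsilon t\,\Gamma(t,z),\qquad\Gamma(t,z):=F'(z)^{-1}\Pi F(z)-\frac{t\epsilon'(t)}{\epsilon(t)}\big(2\Delta(z)+z\big).$$

Here $t\epsilon'/\epsilon=\alpha(1+3t^2)/(1+t^2)$, so $\Gamma$ is smooth up to $t=0$ and independent of $\kappa$.

Recall that $d=-J^T\lambda$ and $h+Jd=\mu\lambda$. With $\zeta:=-G^T\lambda$, these relations become

$$d=\Big(\frac{\epsilon^2}t\,\Gamma^T\zeta,\ \epsilon\zeta\Big),\qquad\Big(I+\beta\beta^T+\frac\mu{\epsilon^2}(G^TG)^{-1}\Big)\zeta=\Delta(z).\tag{14}$$

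We have $\epsilon/t=O(\kappa)$, $\|h\|=O(\epsilon^2)$ and $\|J^Th\|=O(\epsilon^3)$, whence $\mu=O(\epsilon^{2\eta})$. Since $\|G^{-1}\|=O(1/t)$ and $\alpha(\eta-1)\ge1$,

$$\frac\mu{\epsilon^2}\|(G^TG)^{-1}\|=O\Big(\frac{\epsilon^{2\eta-2}}{t^2}\Big)=O(\kappa^{2\eta-2}).$$

Thus $\zeta=\Delta(z)+o(1)$. The relative changes of $t$ and $\epsilon(t)$ in one step are $O(\kappa^2)$. The next iterate therefore satisfies

$$z^+=\mathcal N(z)+o(1),\qquad t^+-t=\frac{\epsilon^2}t\left(\Gamma(t,z)^T\Delta(z)+o(1)\right).\tag{15}$$

We now sum over the cycle. The matrices $F'(p_0)^{-1}$ and $F'(p_1)^{-1}$ send $(0,1,-1)^T$ to $(4,-2,1)^T$ and $(2,-2,-1)^T$, respectively, and $\Pi F(p_2)=0$. Hence

$$\sum_j\Delta(p_j)^TF'(p_j)^{-1}\Pi F(p_j)=4(3\alpha+1)-4=12\alpha.$$

Also, $\sum_j\Delta(p_j)^T(2\Delta(p_j)+p_j)=2+3+1=6$. Consequently,

$$D(t):=\sum_j\Gamma(t,p_j)^T\Delta(p_j)=12\alpha-6\alpha\frac{1+3t^2}{1+t^2}=6\alpha\frac{1-t^2}{1+t^2}.$$

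Note that $D(t)>3/2$ for $t\le3/4$, and $D(t)<-3/2$ for $t\ge4/3$.

By Lemma 2, $\mathcal N^3$ maps $\mathbb B(0,\varrho)$ into $\mathbb B(0,\varrho/2)$ for all small $\varrho$, and the intermediate points are within $O(\varrho)$ of the cycle. Choose first $\varrho$ and then $\kappa$ sufficiently small. By (15), whenever $t_k\in{]0,3/2]}$ and $\|z_k\|\le\varrho$, each of the next three steps changes $t$ by at most one per cent, and

$$\|z_{k+3}\|\le\varrho,\qquad t_{k+3}-t_k=\frac{\epsilon(t_k)^2}{t_k}\big(D(t_k)+r_k\big),\qquad|r_k|\le\frac12.$$

Let $\mathcal U:=\{(t,y):0<t<1,\ \|y\|<\varrho\,\epsilon(t)\}$, and take $x_0\in\mathcal U$. Since $t_{3k+3}<t_{3k}$ whenever $t_{3k}\ge4/3$, induction shows that $t_{3k}\in{]0,3/2]}$ and $\|z_{3k}\|\le\varrho$ for all $k$.

Whenever $t_{3k}\le3/4$, we have $t_{3k+3}-t_{3k}\ge\epsilon(t_{3k})^2/t_{3k}$. The right-hand side is a positive increasing function of $t_{3k}$. So $t_{3k}$ exceeds $3/4$ after finitely many steps, and from then on $t_k\ge\frac34(0.99)^5>\frac12$. By Lemma 2, the first component of $h(x_k)$ is then bounded below by a positive multiple of $\epsilon(1/2)^2$. ∎

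Appending the equation $0=0$ makes the system square without changing the iterates. Theorems 2 and 3 together give the exact range.

**Corollary 1.** *Consider the parameter (2) with $\xi_{\min}>0$. The method is locally convergent at every solution of every real analytic system if and only if $\eta\le1$. In that case, $\sum_k\|h(x_k)\|^{2-\eta}<\infty$ for all starting points sufficiently close to a solution.*

*Proof.* If $\eta\le1$, then $\xi_{\min}\|h(x_k)\|\le\mu_k\le C\|h(x_k)\|^\eta$ near a solution, and Theorem 2 applies. If $\eta>1$, apply Theorem 3 with $M:=\max\{\xi_{\max},\omega_{\max}\}$. ∎

**Remark 1.** (i) The exponent $2-\eta$ cannot be lowered for the class of all polynomial systems. For $h(x)=x^q$ with $q\ge3$ and $\mu_k=|h(x_k)|^\eta$, small positive iterates satisfy $x_{k+1}=x_k-(q+o(1))x_k^{(2-\eta)q-1}$. Hence $h(x_k)$ is comparable to $k^{-1/(2-\eta-2/q)}$.

(ii) Taking $\eta=3/2$ and $\alpha=2$ in Theorem 3 gives a system of degree 13 on which Fischer's parameter $\|\nabla h(x_k)h(x_k)\|$ fails. So the assumption $\xi_{\min}>0$ cannot be dropped. The convex combination $\vartheta\|h(x_k)\|+(1-\vartheta)\|\nabla h(x_k)h(x_k)\|$ of Ma and Jiang [16] is therefore locally convergent for all analytic systems exactly when $\vartheta>0$.

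The same cycle shows that convergence at $\eta=1$ can occur without descent and without finite length.

**Example 2.** Let $h(t,y):=\operatorname{diag}(1,1,2)\,H(t^2,y)$ and $\mu_k:=\xi\|h(x_k)\|$. Formula (14) holds with $\epsilon(t)=t^2$ and $\Pi=0$, and it gives $\zeta=\Delta(z)+O(\xi+t^2)$. Start at $(t_0,0,0,0)$, with $\xi$ and $t_0>0$ sufficiently small. As above, $z_k$ follows the cycle, but now $D(t)=-12$. Hence

$$-13t_{3k}^3\le t_{3k+3}-t_{3k}\le-11t_{3k}^3.$$

It follows that $t_k^2$ and $\|d_k\|$ are comparable to $1/k$. Thus $x_k\to0$, while $\sum_k\|d_k\|=\infty$. The ratio $\|h(x_k)\|/t_k^4$ stays close to $1,1,2,1,1,2,\dots$, so the residual roughly doubles at every third step. ◊

## 5 Application to biochemical reaction networks

In logarithmic concentrations, the moiety conserved steady states of a mass-action network are the zeros of a real analytic mapping [1, Section 4.1]. The experiments in [1] use

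$$\xi_k=\max\{0.95^{2k},10^{-9}\},\qquad\omega_k=0.95^k,$$

with seven exponents between $0.6$ and $1$, of which $\eta=0.999$ performs best. For this value, condition (3) requires $\theta<0.5005$, and $\theta$ is unknown for these networks.

Corollary 1 gives local convergence for all seven exponents, including $\eta=1$, at every positive steady state of every such network. It also shows that no larger exponent can be justified by analyticity alone. We do not claim that the system (13) arises from a reaction network.

## 6 Conclusion and further research

We have shown that the adaptive Levenberg–Marquardt method with $\xi_{\min}>0$ is locally convergent for all real analytic systems exactly when $\eta\le1$. The Łojasiewicz exponent plays no role in this range, and every larger exponent fails on a polynomial system with a unique solution.

Our proof gives no explicit radius of convergence, and it would be useful to bound this radius for polynomial systems. The case $\xi_k\equiv0$ is also not settled here. Local convergence holds for all analytic systems when $\xi_{\min}>0$ and $\eta\le1$, but for the pure gradient parameter Theorem 3 rules out every exponent above $2/3$, and we do not know whether that bound is sharp.
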